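\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathbf{KL}}
\newcommand{\TV}{\mathbf{TV}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{From Sampling to Learning in Deep Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
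A Boltzmann machine is an Ising model in which some of the spins are hidden. Learning guarantees for these models have relied on a restricted architecture, on sparsity, or on $\ell_1$ bounds for the weights. We show that rapid mixing can replace these assumptions. If the interaction matrix has bounded operator norm and Gibbs sampling has bounded relaxation time for every choice of biases, then the law of the $n$ visible units can be learned to KL divergence $\eps$ in time $n^{O(\log^3(n/\eps))}$. The depth, the density, the signs of the weights and the number of hidden units are unrestricted. The main step is a dimension-free theorem: the posterior probability of any hidden event is $\eps$-close to a polynomial of degree $O(\log^3(1/\eps))$ in the visible units. As a consequence we locate a sharp threshold. Machines whose spectrum lies in an interval of fixed length less than $1$ are learnable in quasi-polynomial time. For any length greater than $1$, learning needs $\Omega(2^n)$ samples in general, and needs time $n^{\Omega(\sqrt n)}$ for machines of polynomial size if sparse parity with noise is hard.
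\end{abstract}

\section{Introduction}
Hidden variables allow a model with simple pairwise interactions to describe complicated data. They also change the computational problem of fitting the model. A fully observed Ising model with bounded interactions can be learned in polynomial time by predicting each spin from the others \citep{Bresler,KlivansMeka}. Once some spins are hidden, the remaining ones can encode the satisfying assignments of a circuit \citep{BMV}, so any efficient algorithm needs further assumptions. This paper is about which assumptions are needed.

We study the general \emph{Boltzmann machine} \citep{AHS}, a distribution on $N$ spins of the form
\begin{equation}\label{eqn:bm}
\mu(\sigma)\propto\exp\Big(\tfrac12\langle\sigma,J\sigma\rangle+\langle h,\sigma\rangle\Big),\qquad \sigma\in\{\pm1\}^N .
\end{equation}
The \emph{interaction matrix} $J$ is symmetric with zero diagonal, and $h\in\R^N$ is the vector of \emph{biases}. A set of $n\ge2$ units is \emph{visible}, and we write $X\in\{\pm1\}^n$ for their spins. The learner sees i.i.d.\ copies of $X$ and is not told $N$. The parameters are not identifiable, so the goal is to learn the law of $X$. A Restricted Boltzmann Machine (RBM) is the case in which every edge joins a visible unit to a hidden unit. A deep Boltzmann machine \citep{SH} has several layers of hidden units.

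Most of the theory concerns RBMs. Sparse ferromagnetic RBMs can be learned in polynomial time \citep{BKM,Goel}. For weights of both signs, Goel, Klivans and Koehler \citep{GKK} asked for algorithms governed by a natural complexity measure of the machine, and gave one based on $\ell_1$ norms. They showed that the best predictor of one visible unit from the others is a two-layer network, and approximated this network by a polynomial whose degree is roughly proportional to the largest $\ell_1$ norm of a hidden unit.

This leaves three difficulties. The formula for the predictor requires that hidden units do not interact, so it does not cover deep machines. The $\ell_1$ norms are of order $\sqrt n$ when the weights are dense and of size $1/\sqrt n$, even in cases where Gibbs sampling mixes quickly. Finally, the guarantee for learning the distribution requires nondegenerate interactions and is exponential in the size of the Markov blankets, which in a deep or dense machine may contain every visible unit.

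We resolve all three difficulties for machines on which Gibbs sampling mixes rapidly. Our complexity measure consists of the relaxation time and the operator norm of $J$. When both are bounded, polynomial regression learns the visible distribution in quasi-polynomial time (Section~\ref{sec:results}). We complement this with lower bounds showing that a superpolynomial running time is necessary and that the resulting spectral threshold is exact. The same tools give guarantees for supervised machines and for feedforward networks (Section~\ref{sec:supervised}).

\section{Learning Boltzmann Machines via Low-Degree Posteriors}\label{sec:results}

\paragraph{The Complexity Measure}
A distribution on a discrete cube satisfies the \emph{Poincar\'e inequality with constant $\tau$} if every real function $g$ obeys
\begin{equation}\label{eqn:poincare}
\Var(g)\le\tau\sum_i\E\,\Var(g\mid\sigma_{\sim i}),
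\end{equation}
where $\sigma_{\sim i}$ denotes all spins except the $i$th. Equivalently, single-site Gibbs sampling has relaxation time at most $\tau$ sweeps.

\begin{defn}
Let $\tau\ge1$ and $\beta>0$. A Boltzmann machine is \emph{$(\tau,\beta)$-mixing} if $J$ has operator norm at most $\beta$ and the distribution \eqref{eqn:bm} satisfies \eqref{eqn:poincare} for every choice of biases.
\end{defn}

This is a condition on $J$ alone. It has a natural meaning for training. The classical learning rule of \citep{AHS} runs Gibbs sampling both freely and with the visible units clamped to data, and clamping is a limiting case of changing the biases. Throughout, implicit constants in upper bounds depend only on $\tau$ and $\beta$.

\paragraph{Relationship between Posteriors and Polynomials}
When hidden units interact, their posterior has no useful closed form. Our first result shows that it is nevertheless close to a polynomial of low degree.

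\begin{theorem}\label{thm:lowdeg}
Let $\sigma$ be drawn from a $(\tau,\beta)$-mixing Boltzmann machine. Let $S$ be any set of units and let $\phi$ be any $[-1,1]$-valued function of the units outside $S$. For every $\eps\in(0,1/2]$ there is a polynomial $p$ of degree $O(\log^3(1/\eps))$ such that
\[
\E\Big[\big(\E[\phi\mid\sigma_S]-p(\sigma_S)\big)^2\Big]\le\eps .
\]
\end{theorem}

The degree does not depend on $N$, $S$, $\phi$ or the biases. The polylogarithmic dependence on $\eps$ is what makes distribution learning possible, because that task needs each of $n$ conditional laws to accuracy $1/\mathrm{poly}(n)$.

\paragraph{Distribution Learning}
The set $S$ in Theorem~\ref{thm:lowdeg} is arbitrary. We can therefore take $S$ to be the first $i-1$ visible units and treat the later visible units as hidden. This gives the autoregressive learner in Algorithm~\ref{alg:main}. Its output can be sampled and evaluated directly, with no Markov chain and no partition function.

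\begin{algorithm}
\caption{$\textsc{LearnAutoregressive}(D,\gamma)$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$i=1,\dots,n$}
\STATE Fit $X_i$ by least squares with a polynomial of degree at most $D$ in $X_1,\dots,X_{i-1}$.
\STATE Let $\hat f_i$ be this polynomial with its values clipped to $[-1+\gamma,1-\gamma]$.
\ENDFOR
\STATE Return the distribution $Q(x)=\prod_{i}\frac12\big(1+x_i\hat f_i(x_1,\dots,x_{i-1})\big)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $P$ be the law of the visible units of a $(\tau,\beta)$-mixing Boltzmann machine, and let $\eps\in(0,1/2]$. With $\gamma=\eps/(4n)$ and a suitable $D=O(\log^3(n/\eps))$, Algorithm~\ref{alg:main} uses $n^{O(\log^3(n/\eps))}$ samples and time and returns $Q$ with
\[
\E\,\KL(P,Q)\le\eps .
\]
\end{theorem}

Pinsker's inequality gives the corresponding guarantee in total variation, and Markov's inequality turns the expectation into a bound with high probability. Known mixing results then give several explicit classes of learnable machines. We write $\sw(J)=\lambda_{\max}(J)-\lambda_{\min}(J)$ for the \emph{spectral width} of $J$.

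\begin{corollary}\label{cor:examples}
Fix $\eta>0$ and constants $d,\beta,\chi$. With arbitrary biases and an arbitrary set of hidden units, Boltzmann machines in each of the following classes can be learned to KL divergence $\eps$ in time $n^{O(\log^3(n/\eps))}$.
\begin{enumerate}
\item \emph{Spectral condition:} $\sw(J)\le1-\eta$.
\item \emph{Dobrushin's condition:} $\sum_j|J_{ij}|\le1-\eta$ for every $i$.
\item \emph{Tree uniqueness:} all degrees are at most $d\ge3$, and $(d-1)\tanh|J_{ij}|\le1-\eta$ for all $i,j$.
\item \emph{Subcritical ferromagnets:} $J$ has nonnegative entries and operator norm at most $\beta$, and the covariance matrix of the machine with zero biases has operator norm at most $\chi$.
\end{enumerate}
\end{corollary}

\begin{example}
Consider a deep Boltzmann machine with any number of layers of any sizes. If the weight matrix between each pair of consecutive layers has operator norm at most $s$, then $\sw(J)\le4s$, so the corollary applies for every fixed $s<1/4$. For an RBM, $s<1/2$ is enough. This covers $n\times n$ weight matrices with independent entries $\pm c/\sqrt n$ for a small constant $c$, with high probability. The $\ell_1$ norms are then $c\sqrt n$, and the prediction algorithm of \citep{GKK} uses polynomials of degree $\Omega(\sqrt n)$.
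\end{example}

\paragraph{A Sharp Threshold}
The constant $1$ in the spectral condition cannot be increased. Below the threshold, the running time cannot be made polynomial in $n$ and $1/\eps$. In the next theorem, a \emph{learner with error $\eps$} outputs a program that evaluates the probabilities of a distribution $Q$ with $\E\,\KL(P,Q)\le\eps$. Its running time includes the time for one evaluation. The hardness assumption is the one used in \citep{GKK}, and is stated in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $s>0$ and consider Boltzmann machines with $\sw(J)\le s$.
\begin{enumerate}
\item If $s>1$, every learner with error $10^{-6}$ needs $\Omega(2^n)$ samples.
\item If $s>1$ and sparse parity with noise is hard, every learner with error $10^{-6}$ needs time $n^{\Omega(\sqrt n)}$, even for machines with $\mathrm{poly}(n)$ units.
\item If sparse parity with noise is hard, there is $\eps_0=\eps_0(s)>0$ such that every learner with error $\eps\in[1/n,\eps_0]$ needs time $n^{\Omega(\log(1/\eps))}$, even for machines with $O(n)$ units.
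\end{enumerate}
\end{theorem}

\section{Supervised Boltzmann Machines}\label{sec:supervised}
The supervised RBMs of \citep{GKK} treat a label $Y\in\{\pm1\}$ as one more unit, whose weights may be large and of either sign. For a general machine the corresponding model is
\begin{equation}\label{eqn:supervised}
\Pr(\sigma,Y=y)\propto\exp\Big(\tfrac12\langle\sigma,J\sigma\rangle+\langle h,\sigma\rangle+y\langle w,\sigma\rangle+h_0y\Big).
\end{equation}
The two classes can be far apart, so Gibbs sampling on the joint model need not mix. However, conditioning on the label only changes the biases, and our assumption does not involve the biases.

\begin{theorem}\label{thm:supervised}
Suppose that $J$ in \eqref{eqn:supervised} is the interaction matrix of a $(\tau,\beta)$-mixing machine, and that $h,w,h_0$ are arbitrary. From samples of $(X,Y)$ one can learn, in time $n^{O(\log^3(n/\eps))}$, a predictor whose expected logistic loss is within $\eps$ of the Bayes-optimal loss.
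\end{theorem}

A rapidly mixing machine can also serve as the input distribution of a feedforward network whose weights are unrelated to $J$. Under such inputs, the $\ell_1$ bounds of \citep{GKK} can be replaced by spectral bounds.

\begin{theorem}\label{thm:network}
Let $X$ be the visible units of a $(\tau,\beta)$-mixing machine. Let $W$ be a matrix with $n$ columns and operator norm at most $\beta$, let $b$ be any vector, and put $z=Wx+b$. Suppose that $Y\in\{\pm1\}$ and that $\E[Y\mid X=x]$ has one of the following forms:
\begin{enumerate}
\item $a_0+\sum_{j\ge1} a_j\tanh(z_j)$, where $\sum_{j\ge1} a_j^2\le1$;
\item $\E\,\phi(U)$, where the $U_j$ are independent signs with means $\tanh(z_j)$ and $\phi$ is any function with values in $[-1,1]$.
\end{enumerate}
Then a predictor with expected excess logistic loss at most $\eps$ can be learned in time $n^{O(\log^3(1/\eps))}$.
\end{theorem}

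The second form includes networks of any depth whose first layer consists of stochastic binary units, with no condition on the later layers. For fixed $\eps$ the running time is polynomial.

\section{Discussion: Comparison to Prior Work}
\paragraph{Learning with hidden units.}
Earlier algorithms recover a local structure. They assume a locally tree-like graph with correlation decay \citep{AV}, ferromagnetic interactions with small Markov blankets \citep{BKM,Goel}, or an RBM with few hidden neighbors or bounded $\ell_1$ norms \citep{BB,GKK}. The closest result for an arbitrary hidden set is due to Moitra, Mossel and Sandon \citep{MMS}. For graphs of bounded degree $d$ with weights below $1/(2d)$ and bounded biases, they learn a sampler with earthmover error $\eps N$ in polynomial time, and they raise the question of total variation. Theorem~\ref{thm:learn} gives total variation in quasi-polynomial time, on a class that also contains dense models and reaches the tree uniqueness threshold.

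\paragraph{The spectral threshold.}
Rapid mixing for $\sw(J)<1$ is a theorem of Eldan, Koehler and Zeitouni \citep{EKZ}, following \citep{BauerschmidtBodineau}. Fully observed models in this range can be learned efficiently \citep{AJKPV,KLV}, since their conditional laws are logistic functions of linear forms. Risteski and Vuong \citep{RV} showed that learning to sample is cryptographically hard above the threshold, even without hidden units. Our contribution is that the easy side of the threshold survives the hiding of an arbitrary set of units. Theorem~\ref{thm:lower} is assembled from known gadgets: the parity gadget of \citep{MMS}, on which part 3 rests, and Curie--Weiss blocks of the kind used in \citep{GaKaKa,RV}.

\paragraph{Polynomial approximation under dependence.}
Chandrasekaran, Gaitonde, Moitra and Vasilyan \citep{CGMV} showed that, under Poincar\'e inequalities for all pinnings, functions orthogonal to low-degree polynomials decay exponentially when a random block of spins is resampled. Lemma~\ref{lem:decay} is a statement of this type, and we include a proof of the quantitative form that we need. Bounding high derivatives of a posterior mean in order to approximate it is an idea used for Gaussian mixtures by Gatmiry, Kelner and Lee \citep{GKL}. Our main new ingredient is Lemma~\ref{lem:tilts}, which gives dimension-free bounds of every order for the discrete derivatives of a posterior over arbitrarily many interacting hidden units.

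\paragraph{Limitations.}
The learner is improper, and our constants grow very quickly with $\tau$ and $\beta$. The exponents $\log^3$ and $\log$ in the upper and lower bounds do not match. The results of \citep{BKM,Goel,GKK} also cover some slowly mixing RBMs, to which our theorems do not apply.

\newpage
\appendix

\section{Outline of the Appendix}

\paragraph{Appendix \ref{app:smooth}. Smoothness of Posteriors.}
Flipping an observed spin applies an exponential tilt to the unobserved ones. Adding Gaussian noise to the unobserved spins makes their law strongly log-concave. We bound mixed differences of tilts of such a law by induction on their order, and deduce bounds on all discrete derivatives of a posterior.

\paragraph{Appendix \ref{app:approx}. Polynomial Approximation under Rapid Mixing.}
We show that a function with such derivative bounds is close to an average of functions that each ignore a small random set of coordinates. We also show that a function orthogonal to low-degree polynomials is almost orthogonal to every such average. Together these facts prove Theorem~\ref{thm:lowdeg}.

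\paragraph{Appendix \ref{app:learn}. Learning Guarantees.}
A standard bound for least squares gives Theorems~\ref{thm:learn}, \ref{thm:supervised} and~\ref{thm:network}. We also check the mixing conditions in Corollary~\ref{cor:examples}.

\paragraph{Appendix \ref{app:lower}. Lower Bounds.}
Any RBM can be simulated with spectral width just above $1$, and a noisy parity can be simulated exactly. This leads to Theorem~\ref{thm:lower}.

\paragraph{Notation.}
We use $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function. For a function $g$ on $\{\pm1\}^n$, the derivative $\partial_ig$ is half the difference between its values at $x_i=1$ and at $x_i=-1$. We write $\partial_A=\prod_{i\in A}\partial_i$ and $\chi_A(x)=\prod_{i\in A}x_i$. If $x^B$ is $x$ with the coordinates in $B$ flipped, then
\begin{equation}\label{eqn:difference}
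|\partial_Ag(x)|=2^{-|A|}\Big|\sum_{B\subseteq A}(-1)^{|A\setminus B|}g(x^B)\Big| .
\end{equation}
Under any distribution on the cube,
\begin{equation}\label{eqn:condvar}
\Var(g\mid X_{\sim i})=\Var(X_i\mid X_{\sim i})\,(\partial_ig)^2\le(\partial_ig)^2 .
\end{equation}
For a probability measure $\nu$ on $\R^d$, the \emph{tilt} $\nu_u$ is the probability measure proportional to $e^{\langle u,z\rangle}\nu(dz)$.

\section{Smoothness of Posteriors}\label{app:smooth}

\subsection{Preliminaries: Conditioning and Marginalizing}
\begin{lemma}\label{lem:basic}
Consider a $(\tau,\beta)$-mixing machine and a set $S$ of units. Let $\nu$ be the Ising model obtained by deleting $S$, and let $W=J_{S^c,S}$, so that $\|W\|\le\beta$.
\begin{enumerate}
\item Given $\sigma_S=x$, the remaining spins have law $\nu_{Wx}$.
\item Every tilt $\nu_u$ satisfies \eqref{eqn:poincare} and has covariance matrix at most $\tau I$.
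\item Every marginal of a distribution satisfying \eqref{eqn:poincare} also satisfies \eqref{eqn:poincare}.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is immediate from \eqref{eqn:bm}. For part 2, the measure $\nu_u$ is the conditional law, given that all spins in $S$ are $+1$, of a machine with interaction matrix $J$ and suitable biases. Apply \eqref{eqn:poincare} to a function of $\sigma_{S^c}$ and let the biases on $S$ tend to $+\infty$. This proves \eqref{eqn:poincare} for $\nu_u$. Applying it to linear functions and using \eqref{eqn:condvar} gives the covariance bound. For part 3, apply \eqref{eqn:poincare} to a function of the retained spins. Only those spins contribute to the sum, and conditioning on fewer variables can only increase an expected conditional variance.
\end{proof}

\subsection{Mixed Differences of Exponential Tilts}
Let $\pi$ be a probability measure on $\R^d$ with density $e^{-V}$, where $V$ is smooth and $\nabla^2V\succeq I$. Write $\E_u$, $\Var_u$ and $\Cov_u$ for moments under $\pi_u$, and let $\Lambda(u)=\log\E_0e^{\langle u,z\rangle}$. Tilting does not change $\nabla^2V$. Hence the Brascamp--Lieb inequality \citep{BL} gives, for all $u$ and all smooth $F$,
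\begin{equation}\label{eqn:bl}
\Var_u(F)\le\E_u|\nabla F|^2,\qquad\text{and in particular}\qquad 0\preceq\nabla^2\Lambda(u)\preceq I .
\end{equation}
Fix vectors $w_1,\dots,w_n\in\R^d$, and put $w_B=\sum_{j\in B}w_j$ and $w(c)=\sum_jc_jw_j$. For $v\in\R^d$ define the likelihood ratios and their mixed differences
\[
\ell^v_B(z)=\frac{d\pi_{v+w_B}}{d\pi_v}(z)=e^{\langle w_B,z\rangle-\Lambda(v+w_B)+\Lambda(v)},
\qquad
L^v_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\ell^v_B .
\]

\begin{lemma}\label{lem:tilts}
Suppose that $|w(c)|\le b|c|$ for all $c\in\R^n$, and let $K=3b^2e^{2b^2}$. For all $v$, all $k\ge0$ and all real coefficients $t=(t_A)_{|A|=k}$,
\[
\E_v\Big(\sum_{|A|=k}t_AL^v_A\Big)^2\le K^k\,k!\,|t|^2 .
\]
\end{lemma}
\begin{proof}
Taking a gradient lowers $k$ by one, but it also moves the measure away from the one under which the function is centered. We therefore prove a stronger statement that keeps track of this displacement. For $c\in\R^n$ let
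\[
\Psi(v,c)=2b^2|c|^2-\Lambda(v+w(c))-\Lambda(v-w(c))+2\Lambda(v).
\]
Write $F=\sum_{|A|=k}t_AL^v_A$. We claim that, whenever $t_A=0$ for every $A$ meeting the support of $c$,
\begin{equation}\label{eqn:claim}
\E_{v+w(c)}F^2\le K^k\,k!\,e^{\Psi(v,c)}|t|^2 .
\end{equation}
The lemma is the case $c=0$.

Put $\rho=b|c|$. By \eqref{eqn:bl}, for $s\ge0$,
\[
\frac{d}{ds}\Psi(v,sc)=4s\rho^2-\big\langle w(c),\nabla\Lambda(v+sw(c))-\nabla\Lambda(v-sw(c))\big\rangle\ge2s\rho^2 .
\]
Since $\Psi(v,0)=0$, it follows that $\Psi\ge0$ and that
\begin{equation}\label{eqn:shrink}
\Psi(v,sc)\le\Psi(v,c)-\rho^2(1-s)\qquad(0\le s\le1).
\end{equation}
We prove \eqref{eqn:claim} by induction on $k$, simultaneously for all $v$ and $c$. For $k=0$ it follows from $\Psi\ge0$. Let $k\ge1$ and $u=v+w(c)$.

\emph{The gradient.} We have $\nabla\ell^v_B=w_B\ell^v_B$, and $\ell^v_B=\ell^v_{\{j\}}\,\ell^{v+w_j}_{B\setminus\{j\}}$ for $j\in B$. Therefore
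\[
\nabla F=\sum_jw_j\,\ell^v_{\{j\}}F_j,\qquad F_j=\sum_{A\ni j}t_A\,L^{v+w_j}_{A\setminus\{j\}},
\]
and $|\nabla F|^2\le b^2\sum_j(\ell^v_{\{j\}}F_j)^2$ pointwise. Only indices with $c_j=0$ contribute. For such an index, a change of measure gives
\[
\E_u(\ell^v_{\{j\}}F_j)^2=e^{\Delta_j}\,\E_{u+2w_j}F_j^2,
\]
where
\[
\Delta_j=\Lambda(u+2w_j)-\Lambda(u)-2\Lambda(v+w_j)+2\Lambda(v).
\]
Set $v'=v+w_j$ and $c'=c+e_j$. Then $v'+w(c')=u+2w_j$, $v'-w(c')=v-w(c)$ and $|c'|^2=|c|^2+1$, so
\[
\Psi(v',c')=\Psi(v,c)+2b^2-\Delta_j .
\]
The sets $A\setminus\{j\}$ appearing in $F_j$ avoid the support of $c'$. The induction hypothesis applies to $F_j$ with $(v',c')$, and $\Delta_j$ cancels:
\[
\E_u(\ell^v_{\{j\}}F_j)^2\le e^{2b^2}K^{k-1}(k-1)!\,e^{\Psi(v,c)}\sum_{A\ni j}t_A^2 .
\]
Summing over $j$ counts each set $A$ exactly $k$ times, so
\begin{equation}\label{eqn:gradient}
\E_{v+w(c)}|\nabla F|^2\le M^2e^{\Psi(v,c)},\qquad M^2:=\tfrac13K^k\,k!\,|t|^2 .
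\end{equation}
The same bound holds with $sc$ in place of $c$.

\emph{The mean.} Each $\ell^v_B$ has mean $1$ under $\pi_v$, so $\E_vF=0$. Differentiate $\E_{v+sw(c)}F$ in $s$, and use Cauchy--Schwarz, \eqref{eqn:bl}, \eqref{eqn:gradient} and \eqref{eqn:shrink}:
\begin{align*}
|\E_uF|
&\le\int_0^1\big|\Cov_{v+sw(c)}\big(F,\langle w(c),z\rangle\big)\big|\,ds\\
&\le Me^{\Psi(v,c)/2}\int_0^1\rho\,e^{-\rho^2(1-s)/2}\,ds
\ \le\ \sqrt2\,Me^{\Psi(v,c)/2}.
\end{align*}
The last step holds because the integral is at most $\min(\rho,2/\rho)$. By \eqref{eqn:bl} and \eqref{eqn:gradient} we also have $\Var_u(F)\le M^2e^{\Psi(v,c)}$. Thus $\E_uF^2\le3M^2e^{\Psi(v,c)}$, which is \eqref{eqn:claim}.
\end{proof}

\subsection{Derivative Bounds on the Cube}
\begin{defn}
A function $f:\{\pm1\}^n\to\R$ is \emph{$K$-smooth} if, for every $x$ and every $k\ge1$,
\[
\sum_{|A|=k}(\partial_Af(x))^2\le K^k\,k! .
\]
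\end{defn}

\begin{lemma}\label{lem:smooth}
There is $K=K(\tau,\beta)\ge1$ with the following property. Let $\nu$ be a distribution on $\{\pm1\}^d$ all of whose tilts have covariance at most $\tau I$, and let $W$ be a $d\times n$ matrix with $\|W\|\le\beta$.
\begin{enumerate}
\item If $\phi$ has variance at most $1$ under every tilt of $\nu$, then $f(x)=\E_{\nu_{Wx}}\phi$ is $K$-smooth.
\item For every $x$, the functions $r_j=d\nu_{Wx^{\{j\}}}/d\nu_{Wx}$, $j\in[n]$, have covariance matrix at most $KI$ under $\nu_{Wx}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We smooth the spins with Gaussian noise, a device also used in \citep{BauerschmidtBodineau}. Let $\sigma\sim\nu$, let $G$ be an independent standard Gaussian vector, and let $\pi$ be the law of
\[
Z=\frac{\sigma+\sqrt{2\tau}\,G}{2\sqrt\tau}.
\]
Because $|\sigma|^2$ is constant, $\pi$ has density $e^{-V}$ with
\[
V(z)=|z|^2-\log\E_\nu e^{\langle z,\sigma\rangle/\sqrt\tau}+\text{const}.
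\]
The covariance hypothesis gives $\nabla^2V\succeq2I-I=I$. If we reweight the joint law of $(\sigma,Z)$ by
\[
e^{\langle2\sqrt\tau u,Z\rangle}=e^{\langle u,\sigma\rangle}e^{\sqrt{2\tau}\langle u,G\rangle},
\]
then $\sigma$ has law $\nu_u$ and $Z$ has law $\pi_{2\sqrt\tau u}$.

Fix $x$ and work under the joint law reweighted with $u=Wx$. Put $v=2\sqrt\tau\,Wx$ and $w_j=-4\sqrt\tau\,x_jWe_j$, so that $v+w_B=2\sqrt\tau\,Wx^B$. Lemma~\ref{lem:tilts} applies with $b=4\beta\sqrt\tau$. Let $K$ be the larger of its constant and $1$. Reweighting further by $\ell^v_B(Z)$ changes the law of $\sigma$ to $\nu_{Wx^B}$. Hence
\[
f(x^B)=\E[\phi(\sigma)\ell^v_B(Z)],\qquad r_j(\sigma)=\E[\ell^v_{\{j\}}(Z)\mid\sigma].
\]
For $|A|=k\ge1$, the function $L^v_A$ has mean zero, so \eqref{eqn:difference} gives
\[
|\partial_Af(x)|\le\big|\Cov(\phi(\sigma),L^v_A(Z))\big| .
\]
For every unit vector $t$, Cauchy--Schwarz and Lemma~\ref{lem:tilts} bound $\sum_At_A\Cov(\phi,L^v_A)$ by $(K^kk!)^{1/2}$. Maximizing over $t$ proves part 1. For part 2, note that $\sum_jt_j(r_j-1)$ is the conditional expectation of $\sum_jt_jL^v_{\{j\}}(Z)$ given $\sigma$, and use Jensen's inequality and the case $k=1$ of Lemma~\ref{lem:tilts}.
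\end{proof}

\section{Polynomial Approximation under Rapid Mixing}\label{app:approx}

\subsection{Regularity of the Observed Distribution}
We isolate the two properties of the observed distribution that are used below.

\begin{defn}
A distribution $P$ with full support on $\{\pm1\}^n$ is \emph{$(\tau,\kappa)$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] For every $S\subseteq[n]$ and every value of $X_S$, the conditional law of the other coordinates satisfies \eqref{eqn:poincare}.
\item[(R2)] For every marginal $P_T$ and every $x\in\{\pm1\}^T$, the matrix $(\partial_i\partial_j\log P_T(x))_{i,j\in T}$ has operator norm at most $\kappa$. (Its diagonal is zero.)
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:regular}
Every marginal of a $(\tau,\beta)$-mixing machine is $(\tau,\kappa)$-regular, for some $\kappa=\kappa(\tau,\beta)$.
\end{lemma}
\begin{proof}
Property (R1) follows from Lemma~\ref{lem:basic}. For (R2), take $\nu$ and $W$ from that lemma with $S=T$, and let $\Lambda_\nu(u)=\log\E_\nu e^{\langle u,\sigma\rangle}$. Up to a constant,
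\[
\log P_T(x)=\tfrac12\langle x,J_{T,T}\,x\rangle+\langle h_T,x\rangle+\Lambda_\nu(Wx).
\]
Fix $x$, and let $\Sigma$ be the covariance matrix in part 2 of Lemma~\ref{lem:smooth}, so that $\|\Sigma\|\le K$. For $i\ne j$,
\[
\log(1+\Sigma_{ij})=\log\E_{\nu_{Wx}}[r_ir_j]
=\Lambda_\nu(Wx^{\{i,j\}})-\Lambda_\nu(Wx^{\{i\}})-\Lambda_\nu(Wx^{\{j\}})+\Lambda_\nu(Wx).
\]
It follows that
\[
\partial_i\partial_j\log P_T(x)=J_{ij}+\tfrac14x_ix_j\log(1+\Sigma_{ij}).
\]
Since $0\preceq\nabla^2\Lambda_\nu\preceq\tau I$ and the columns of $W$ have length at most $\beta$, we also have $|\log(1+\Sigma_{ij})|\le4\tau\beta^2$. On this range, $\log(1+\Sigma_{ij})=\Sigma_{ij}+O(\Sigma_{ij}^2)$. The off-diagonal part of $\Sigma$ has norm at most $2K$. The symmetric matrix of error terms has absolute row sums $O(\sum_j\Sigma_{ij}^2)=O(K^2)$, and hence norm $O(K^2)$. Multiplying entry $(i,j)$ by $x_ix_j$ preserves the norm, and $\|J_{T,T}\|\le\beta$.
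\end{proof}

Under a product measure, averaging over coordinate $i$ commutes with averaging over coordinate $j$. The next lemma uses (R2) to bound the total error made by treating these operations as if they commuted.

\begin{lemma}\label{lem:two-site}
Let $X$ be drawn from any marginal of a $(\tau,\kappa)$-regular distribution, and write $E_ig=\E[g\mid X_{\sim i}]$. There is $C_0=C_0(\kappa)$ such that every function $g$ satisfies
\[
\sum_{i\ne j}\E\,\Cov(E_ig,E_jg\mid X_{\sim\{i,j\}})\le C_0\sum_i\E\,\Var(g\mid X_{\sim i}).
\]
\end{lemma}
\begin{proof}
Let $v_i=\Var(X_i\mid X_{\sim i})$, and let $(\theta_{ij}(x))$ be the matrix in (R2). Fix $i\ne j$ and condition on $X_{\sim\{i,j\}}$. Then $\theta=\theta_{ij}$ is a constant with $|\theta|\le\kappa$. The law $\pi$ of $(X_i,X_j)$ is proportional to $e^{\theta x_ix_j}\pi^0$ for a product measure $\pi^0$. We claim that
\begin{equation}\label{eqn:two-site}
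\Cov_\pi(E_ig,E_jg)=\theta\,\E_\pi[v_i\,\partial_ig\cdot v_j\,\partial_jg]
+O(\theta^2)\,\E_\pi\big[v_i(\partial_ig)^2+v_j(\partial_jg)^2\big].
\end{equation}
All implicit constants in this proof depend only on $\kappa$. In particular they are uniform in $\pi^0$.

Let $s_i,s_j\in(0,1]$ be the standard deviations of $X_i,X_j$ under $\pi^0$, and let $\xi_i,\xi_j$ be the corresponding standardized variables. After subtracting a constant, write
\[
g=\alpha_i\xi_i+\alpha_j\xi_j+\alpha_{ij}\xi_i\xi_j,\qquad \alpha^2:=\alpha_i^2+\alpha_j^2+\alpha_{ij}^2=\E_{\pi^0}g^2 .
\]
We have $\pi/\pi^0=e^{O(|\theta|)}$ pointwise. Consequently $v_i$ and $\Var_\pi(X_i)$ are both $s_i^2e^{O(|\theta|)}$. By Cauchy--Schwarz under $\pi^0$,
\[
\Cov_\pi(g,\xi_i)=\alpha_i+O(|\theta|\alpha).
\]
The same statements hold for $j$. Since $\pi^0_{++}\pi^0_{--}=\pi^0_{+-}\pi^0_{-+}=s_i^2s_j^2/16$,
\[
\Cov_\pi(X_i,X_j)=4(\pi_{++}\pi_{--}-\pi_{+-}\pi_{-+})=\theta s_i^2s_j^2\,(1+O(|\theta|)).
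\]
Now $E_jg$ is an affine function of $X_i$ with slope $\Cov_\pi(g,X_i)/\Var_\pi(X_i)$, and likewise with $i$ and $j$ exchanged. Thus
\[
\Cov_\pi(E_ig,E_jg)=\theta s_is_j\big(\alpha_i\alpha_j+O(|\theta|\alpha^2)\big).
\]
On the other hand, $s_i\partial_ig=\alpha_i+\alpha_{ij}\xi_j$ and $s_j\partial_jg=\alpha_j+\alpha_{ij}\xi_i$. Comparing $\pi$ with $\pi^0$ again gives
\[
\E_\pi[v_i\,\partial_ig\cdot v_j\,\partial_jg]=s_is_j\big(\alpha_i\alpha_j+O(|\theta|\alpha^2)\big)
\]
and $\alpha^2=O(1)\,\E_\pi[v_i(\partial_ig)^2+v_j(\partial_jg)^2]$. This proves \eqref{eqn:two-site}.

Take expectations in \eqref{eqn:two-site} and sum over $i\ne j$. At each point $x$, (R2) gives
\[
\sum_{i\ne j}\theta_{ij}\,v_i\,\partial_ig\cdot v_j\,\partial_jg\le\kappa\sum_iv_i^2(\partial_ig)^2
\qquad\text{and}\qquad\sum_j\theta_{ij}^2\le\kappa^2 .
\]
The lemma follows from $v_i\le1$ and \eqref{eqn:condvar}.
\end{proof}

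\subsection{Decay of High-Degree Functions under Erasure}
For a function $g$ and a set $T$, write $g_T=\E[g\mid X_T]$. The proof below combines the local-to-global recursion for higher-order random walks \citep{KO,AL} with a log-convexity argument in the spirit of \citep{KP}. The usual recursion loses accuracy when few coordinates are erased, and Lemma~\ref{lem:two-site} replaces it in that range.

\begin{lemma}\label{lem:decay}
There is $c=c(\tau,\kappa)>0$ with the following property. Let $P$ be $(\tau,\kappa)$-regular, let $D\ge4\tau$ be an integer, and let $g$ be orthogonal in $L^2(P)$ to all polynomials of degree at most $D$. If $T$ omits each coordinate independently with probability $\delta$, then
\[
\E_T\|g_T\|^2\le e^{-cD\delta}\|g\|^2 .
\]
\end{lemma}
\begin{proof}
We may assume $g\ne0$, so $n>D$. Let $V_r$ be the average of $\|g_T\|^2$ over sets of size $r$. This sequence is nondecreasing, and $V_r=0$ for $r\le D$. Let $r_0>D$ be the first index with $V_{r_0}>0$, and define
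\[
a_r=r\Big(1-\frac{V_{r-1}}{V_r}\Big)\qquad(r_0\le r\le n).
\]
Then $a_{r_0}=r_0>D$. We will show that $a_r\ge cD$ throughout.

Fix $r_0\le r<n$, and let $T$ be a uniformly random set of size $r+1$. Abbreviate $T\setminus\{i\}$ to $T-i$, and put
\[
\bar g_T=\frac1{r+1}\sum_{i\in T}g_{T-i},\qquad
\Gamma_r=\E_T\sum_{\substack{i,j\in T\\ i\ne j}}\E\,\Cov(g_{T-i},g_{T-j}\mid X_{T-i-j}).
\]
The tower property gives
\[
\E_T\langle g_T,\bar g_T\rangle=V_r,\qquad
\E_T\|\bar g_T\|^2=\frac{V_r+rV_{r-1}}{r+1}+\frac{\Gamma_r}{(r+1)^2}.
\]
By Cauchy--Schwarz, $V_r^2\le V_{r+1}\,\E_T\|\bar g_T\|^2$. Rearranging,
\begin{equation}\label{eqn:recursion}
a_{r+1}\ge a_r-\frac{\Gamma_r}{(r+1)V_r}.
\end{equation}

\emph{The range $r\le n/2$.} Fix a set $S$ of size $r-1$ and condition on $X_S$. For $i\notin S$, the function $g_{S\cup\{i\}}$ then depends only on $X_i$. By (R1),
\[
\sum_{\substack{i,j\notin S\\ i\ne j}}\Cov(g_{S\cup\{i\}},g_{S\cup\{j\}}\mid X_S)
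\le\Var\Big(\sum_{i\notin S}g_{S\cup\{i\}}\,\Big|\,X_S\Big)
\le\tau\sum_{i\notin S}\Var(g_{S\cup\{i\}}\mid X_S).
\]
There are $(n-r+1)(n-r)$ terms on the left and $n-r+1$ on the right. Averaging over $S$ and $X_S$ gives
\[
\frac{\Gamma_r}{r(r+1)}\le\frac{\tau(V_r-V_{r-1})}{n-r}.
\]
Since $n>4\tau$, \eqref{eqn:recursion} yields $a_{r+1}\ge(1-\frac{\tau}{n-r})a_r\ge e^{-4\tau/n}a_r$.

\emph{The range $r>n/2$.} Apply Lemma~\ref{lem:two-site} to $g_T$ under $P_T$ and average over $T$. This gives
\[
\Gamma_r\le C_0(r+1)(V_{r+1}-V_r).
\]
If $V_{r+1}>2V_r$, then $a_{r+1}>(r+1)/2>D/2$. Otherwise $(V_{r+1}-V_r)/V_r\le2a_{r+1}/(r+1)$, and \eqref{eqn:recursion} yields
\[
a_{r+1}\ge\frac{a_r}{1+2C_0/(r+1)}\ge e^{-4C_0/n}a_r .
\]

In both ranges $a_{r+1}\ge\min(D/2,\,e^{-C_1/n}a_r)$, where $C_1=4\max(\tau,C_0)$. There are at most $n$ steps, so $a_r\ge cD$ with $c=e^{-C_1}/2$. Hence $V_{r-1}\le(1-cD/n)V_r$ for every $r\ge1$, the case $r<r_0$ being trivial. In the statement of the lemma, the number $m$ of omitted coordinates is binomial with parameters $n$ and $\delta$. Therefore
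\[
\E_T\|g_T\|^2\le\E\,(1-cD/n)^m\,\|g\|^2=(1-cD\delta/n)^n\|g\|^2\le e^{-cD\delta}\|g\|^2.\qedhere
\]
\end{proof}

\subsection{Approximation Guarantees for Smooth Functions}
\begin{theorem}\label{thm:approx}
Let $P$ be $(\tau,\kappa)$-regular and let $f$ be $K$-smooth, where $K\ge1$. For every $\eps\in(0,1/2]$ there is a polynomial $p$ of degree at most $C(\tau,\kappa,K)\log^3(1/\eps)$ with $\E_P(f-p)^2\le\eps$.
\end{theorem}
\begin{proof}
Subtract a constant so that $\E f=0$. Then $\|f\|^2\le\tau K$, by (R1) and \eqref{eqn:condvar}. Fix an integer $k\ge1$ and let
\[
\delta=\frac1{8\tau Kk^2}.
\]
Choose $R\subseteq[n]$ by including each coordinate independently with probability $\delta$. Choose $R'\subseteq R$ by keeping each element independently with probability $1/2$. Both sets are independent of $X$.

\emph{Step 1: expansion in the coordinates of $R$.} Fix $R$ and $X_{R^c}$, and let $\E'$ denote the conditional expectation over $X_R$. Define the multilinear Appell polynomials $H_A$, for $A\subseteq R$, recursively by
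\[
\chi_A=\sum_{B\subseteq A}\E'[\chi_{A\setminus B}]\,H_B .
\]
Then $H_\emptyset=1$. Induction on $|A|$ shows that $H_A$ depends only on the coordinates in $A$, that $\E'H_A=0$ for $A\ne\emptyset$, and that $\partial_jH_A=H_{A\setminus\{j\}}$ for $j\in A$. These polynomials form a basis, and the last two properties identify the coefficients of $f$:
\[
f=\sum_{A\subseteq R}c_AH_A,\qquad c_A=\E'[\partial_Af].
\]
Suppose that $\psi$ is a linear combination of the $H_A$ with $|A|\ge r$. Then all its derivatives of order less than $r$ have mean zero. We may therefore apply (R1) and \eqref{eqn:condvar} $r$ times in succession, as in proofs of higher-order concentration \citep{AW}. Each set of size $r$ arises in $r!$ orders, so
\begin{equation}\label{eqn:higher}
\E'\psi^2\le\tau^r\,r!\sum_{A\subseteq R,\ |A|=r}\E'(\partial_A\psi)^2 .
\end{equation}
Let $f_{<k}=\sum_{|A|<k}c_AH_A$. The derivatives of order $k$ of $f-f_{<k}$ in the coordinates of $R$ equal those of $f$. A fixed set of size $k$ lies in $R$ with probability $\delta^k$. Averaging \eqref{eqn:higher} over $X_{R^c}$ and $R$, and using smoothness,
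\begin{equation}\label{eqn:truncation}
\E_R\|f-f_{<k}\|^2\le(\tau K\delta)^k(k!)^2\le8^{-k}.
\end{equation}

\emph{Step 2: dropping coordinates.} Define
\[
q=\sum_{r<k}q_r,\qquad q_r=2^r\sum_{A\subseteq R',\ |A|=r}c_AH_A .
\]
For fixed $R$, the average of $q$ over $R'$ is $f_{<k}$. For fixed $R$ and $R'$, the function $q$ depends only on the coordinates in $T=R^c\cup R'$. This set omits each coordinate independently with probability $\delta/2$.

We have $\|q_0\|\le\|f\|$. For $1\le r<k$, use \eqref{eqn:higher}, the bound $c_A^2\le\E'(\partial_Af)^2$ and $\Pr(A\subseteq R')=(\delta/2)^r$ to obtain
\[
\E_{R,R'}\|q_r\|^2\le\tau^rr!\cdot4^r(\delta/2)^r\cdot K^rr!\le(2\tau K\delta k^2)^r=4^{-r}.
\]
By the triangle inequality,
\begin{equation}\label{eqn:qnorm}
\big(\E_{R,R'}\|q\|^2\big)^{1/2}\le\sqrt{\tau K}+1 .
\end{equation}

\emph{Step 3: duality.} Let $p$ be the orthogonal projection of $f$ onto polynomials of degree at most $D$, where $D\ge4\tau$, and let $g=f-p$. Since $q$ is a function of $X_T$,
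\[
\|g\|^2=\langle g,f\rangle=\E_R\langle g,f-f_{<k}\rangle+\E_{R,R'}\langle g_T,q\rangle .
\]
Apply Cauchy--Schwarz to both terms. By \eqref{eqn:truncation}, \eqref{eqn:qnorm} and Lemma~\ref{lem:decay},
\[
\|g\|\le8^{-k/2}+(\sqrt{\tau K}+1)\,e^{-cD\delta/4}.
\]
Take $k=\lceil\log_2(1/\eps)\rceil$, and take $D$ to be a sufficiently large constant multiple of $k/\delta=8\tau Kk^3$. Then each term on the right is at most $\sqrt\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowdeg}]
By Lemmas~\ref{lem:basic} and~\ref{lem:smooth}, the function $x\mapsto\E[\phi\mid\sigma_S=x]$ is $K(\tau,\beta)$-smooth. By Lemma~\ref{lem:regular}, the law of $\sigma_S$ is $(\tau,\kappa)$-regular. Apply Theorem~\ref{thm:approx}.
\end{proof}

\section{Learning Guarantees}\label{app:learn}

\subsection{From Approximation to Learning}
The biases may be arbitrarily large, so we use a regression bound that makes no assumption on the input distribution or on the coefficients of the approximating polynomial.

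\begin{fact}[Theorem 11.3 of \citep{GKKW}]\label{fact:ls}
Let $|Y|\le1$, let $f(X)=\E[Y\mid X]$, and let $\mathcal F$ be a linear space of functions of dimension $d$. Let $\tilde f$ be a least squares fit in $\mathcal F$ to $m$ i.i.d.\ samples, clipped to $[-1,1]$. For an absolute constant $C$,
\[
\E\|\tilde f-f\|^2\le C\,\frac{d(1+\log m)}{m}+8\inf_{p\in\mathcal F}\|p-f\|^2 .
\]
\end{fact}

Write $\kl(a,a')$ for the KL divergence between two signs with means $a$ and $a'$. If a predictor assigns conditional mean $\hat f(X)$ to $Y$, its excess logistic loss is $\E\,\kl(f(X),\hat f(X))$.

\begin{lemma}\label{lem:regression}
Let $X\in\{\pm1\}^n$, $Y\in\{\pm1\}$ and $\gamma\in(0,1)$. Suppose that $f=\E[Y\mid X]$ is within squared $L^2$ distance $\gamma^2/16$ of a polynomial of degree $D$. Then least squares of degree $D$ on $\mathrm{poly}((n+1)^D,1/\gamma)$ samples, clipped to $[-1+\gamma,1-\gamma]$, returns $\hat f$ with $\E\,\kl(f(X),\hat f(X))\le4\gamma$.
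\end{lemma}
\begin{proof}
The space of polynomials has dimension at most $(n+1)^D$, so Fact~\ref{fact:ls} gives $\E\|\tilde f-f\|^2\le\gamma^2$. We have $|\hat f-\tilde f|\le\gamma$ and $1-\hat f^2\ge\gamma$. Bounding KL divergence by $\chi^2$ divergence,
\[
\kl(f,\hat f)\le\frac{(f-\hat f)^2}{1-\hat f^2}\le\frac{2(f-\tilde f)^2+2\gamma^2}{\gamma}.
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $f_i=\E[X_i\mid X_1,\dots,X_{i-1}]$. By Theorem~\ref{thm:lowdeg}, each $f_i$ satisfies the hypothesis of Lemma~\ref{lem:regression} with $D=O(\log^3(1/\gamma))$. The chain rule for KL divergence gives
\[
\E\,\KL(P,Q)=\sum_{i=1}^n\E\,\kl(f_i,\hat f_i)\le4n\gamma=\eps .
\]
Least squares runs in time polynomial in the numbers of samples and monomials.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supervised}]
Given $Y=y$, the spins form a $(\tau,\beta)$-mixing machine with biases $h+yw$. For each $y$, Theorem~\ref{thm:lowdeg} gives a polynomial $p_y$ of degree $D$ that approximates $\E[X_i\mid Y=y,X_1,\dots,X_{i-1}]$ under the conditional law. Then
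\[
\tfrac12(1+Y)\,p_{+1}+\tfrac12(1-Y)\,p_{-1}
\]
has degree at most $D+1$ and satisfies the same error bound under the joint law. Run Algorithm~\ref{alg:main} on $(Y,X_1,\dots,X_n)$, in this order. As above, its output $Q$ has expected KL divergence at most $\eps$ from the joint law. Predict with $Q(y\mid x)$, which takes two evaluations of $Q$ to compute. Its excess logistic loss is the conditional KL divergence of $Y$ given $X$. By the chain rule, this is at most the joint divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $\nu$ be the product measure on signs with means $\tanh(b_j)$. Its tilts are product measures, so they have covariance at most $I$. In both cases $\E[Y\mid X=x]=\E_{\nu_{Wx}}\phi$, where in the first case $\phi(u)=a_0+\sum_{j\ge1}a_ju_j$. In both cases $\phi$ has variance at most $1$ under every tilt. Thus the regression function is $K$-smooth by Lemma~\ref{lem:smooth}. Now apply Lemma~\ref{lem:regular}, Theorem~\ref{thm:approx} and Lemma~\ref{lem:regression} with $\gamma=\eps/4$.
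\end{proof}

\subsection{Sufficient Conditions for Mixing}
The following criterion comes from stochastic localization \citep{EKZ,CE,BD}. We recall its short proof to fix the normalization.

\begin{fact}\label{fact:localization}
Suppose that, for all $t\in[0,1]$ and all biases, the Ising model with interaction matrix $tJ$ has covariance at most $\chi I$. Then the model with interaction matrix $J$ satisfies \eqref{eqn:poincare} with $\tau=e^{\chi\,\sw(J)}$, for all biases.
\end{fact}
\begin{proof}
Let $A=J-\lambda_{\min}(J)I$, and observe the process $Y_t=tA^{1/2}\sigma+B_t$, where $B_t$ is an independent Brownian motion. The posterior at time $t$ is an Ising model with interaction matrix $(1-t)J$. The filtering equation and Cauchy--Schwarz give
\[
-\frac{d}{dt}\E\,\Var(g\mid Y_t)=\E\big|\Cov(g,A^{1/2}\sigma\mid Y_t)\big|^2\le\chi\|A\|\,\E\,\Var(g\mid Y_t).
\]
Hence $\Var(g)\le e^{\chi\|A\|}\,\E\,\Var(g\mid Y_1)$. At time $1$ the posterior is a product measure, so the Efron--Stein inequality gives
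\[
\E\,\Var(g\mid Y_1)\le\sum_i\E\,\Var(g\mid\sigma_{\sim i},Y_1)\le\sum_i\E\,\Var(g\mid\sigma_{\sim i}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In each case $\|J\|$ is bounded. In the first case this holds because $J$ has trace zero. It remains to check \eqref{eqn:poincare}.

1. The main theorem of \citep{EKZ} states that $\tau=1/(1-\|A\|)$ is valid, for all biases, when the interaction matrix satisfies $0\preceq A\prec I$. Apply it to $A=J-\lambda_{\min}(J)I$, which defines the same distribution as $J$.

2. Path coupling shows that one step of Gibbs sampling contracts expected Hamming distance by a factor $1-\eta/N$, for all biases. The spectral gap is therefore at least $\eta/N$ \citep[Theorem 13.1]{LP}, so $\tau=1/\eta$ is valid.

3. Weitz's tree construction \citep{Weitz}, in the form for influences given in \citep{CLV}, bounds $|\Cov(\sigma_i,\sigma_j)|$ by the sum of $\prod_e\tanh|J_e|$ over self-avoiding paths from $i$ to $j$, for all biases. The covariance matrix therefore has absolute row sums at most $1+2/\eta$. The same holds for $tJ$, and Fact~\ref{fact:localization} applies.

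4. In a ferromagnet with arbitrary biases, each covariance is nonnegative by the FKG inequality, and is at most its value with zero biases by the inequality of Ding, Song and Sun \citep{DSS}. By Griffiths' inequality, that value for $tJ$ is at most the value for $J$. The operator norm is monotone on matrices with nonnegative entries, so Fact~\ref{fact:localization} applies.
\end{proof}

\section{Lower Bounds}\label{app:lower}
For nonempty $S\subseteq[n]$ and $\theta\in[-1,1]$, let $P_{S,\theta}(x)=2^{-n}(1+\theta\chi_S(x))$. If one coordinate of $S$ is regarded as a label, then $P_{S,1/2}$ is a parity with noise rate $1/4$. We use the following special case of the assumption in \citep{GKK}.

\begin{assumption}[Hardness of sparse parity with noise]\label{ass:parity}
For every sequence $k=k(n)$ with $2\le k\le\sqrt n$, an algorithm that distinguishes the uniform distribution from $P_{S,1/2}$, where $S$ is an unknown set of size $k$, with total error probability at most $0.01$, needs time $n^{\Omega(k)}$.
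\end{assumption}

\subsection{Simulation above the Threshold}
Fix $s>1$, let $\beta_0=(1+s)/2$, and let $m_*>0$ solve $m_*=\tanh(\beta_0m_*)$. Given a machine and an odd integer $M$, define its \emph{$M$-block version} as follows. Replace each hidden unit $u$ by $M$ hidden units, joined to one another with weight $\beta_0/M$. In the original energy, replace $\sigma_u$ by $\bar\sigma_u/m_*$, where $\bar\sigma_u$ is the average spin in the block. The result is again a Boltzmann machine.

\begin{lemma}\label{lem:blocks}
Consider a machine with no edges between visible units. Let $L\ge1$ bound both its number of hidden units and the sum of the absolute values of its parameters, and let $\zeta\in(0,1)$. For $M$ at least a polynomial in $L/\zeta$, depending only on $s$, the $M$-block version has spectral width at most $s$, and its visible law is within total variation distance $\zeta$ of the original.
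\end{lemma}
\begin{proof}
Implicit constants here depend on $s$. The interactions inside the blocks form a matrix of spectral width $\beta_0$. The remaining interactions form a matrix of operator norm $O(L/\sqrt M)$. This proves the bound on the width.

With only the interactions inside the blocks, the $\bar\sigma_u$ are independent Curie--Weiss magnetizations. Their signs are uniform and independent of their absolute values. The function $\beta_0m^2/2+H(m)$, where $H(m)$ is the entropy of a sign with mean $m$, is maximized exactly at $\pm m_*$, and both maxima are nondegenerate. Stirling's formula therefore gives
\[
\Pr\big(\big||\bar\sigma_u|-m_*\big|>M^{-1/4}\big)\le\mathrm{poly}(M)\,e^{-\Omega(\sqrt M)}.
\]
Up to a common factor, the weight of a visible configuration is the expectation, under this law, of the exponential of the remaining energy. That energy is always $O(L)$ in absolute value. When no block deviates by more than $M^{-1/4}$, it is within $O(LM^{-1/4})$ of the original energy evaluated at the signs of the blocks. So, up to a common factor, each visible weight equals the original one times
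\[
e^{O(LM^{-1/4})}\pm L\,\mathrm{poly}(M)\,e^{O(L)-\Omega(\sqrt M)}.
\]
This is within $\zeta/4$ of $1$ for $M$ as in the statement.
\end{proof}

\subsection{Exact Simulation of Noisy Parities}
The gadget of \citep{MMS} has four terminal spins $z_1,\dots,z_4$ and four hidden units, with no biases. The $j$th hidden unit is joined to $z_j$ with weight $\omega$ and to the other three terminals with weight $-\omega$. Summing out the hidden units gives the factor $16\cosh^4(2\omega)$ if $z_1z_2z_3z_4=1$, and $16\cosh(4\omega)$ otherwise. This factor is proportional to $1+\theta_\omega z_1z_2z_3z_4$, where
\[
\theta_\omega=\frac{\sinh^4(2\omega)}{\cosh^4(2\omega)+\cosh(4\omega)}.
\]
We have $\theta_0=0$, $\theta_\omega>0$ for $\omega>0$, and $\theta_\omega=1-O(e^{-4\omega})$ as $\omega\to\infty$.

Arrange $r$ gadgets in a chain, with consecutive gadgets sharing one terminal. Hide the shared terminals. The other $2r+2$ terminals form a set $S$ of visible units, and the remaining visible units are isolated. When the product of the $r$ factors is expanded and the shared terminals are summed out, only the constant term and the full product survive. The visible law of this \emph{parity chain} is therefore $P_{S,\theta_\omega^r}$.

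\begin{lemma}\label{lem:exact}
For every $s>1$ and every set $S$ of even size at least $4$, the distribution $P_{S,1/2}$ is exactly the visible law of a machine with $\mathrm{poly}(n)$ units and spectral width at most $s$.
\end{lemma}
\begin{proof}
Consider the $M$-block version of the parity chain on $S$. Flipping two terminals of a gadget permutes the weight vectors of its four hidden units, up to sign. Now flip any two visible units of $S$, together with all the shared terminal blocks between them. This flips zero or two terminals in each gadget, so the energy is restored by permuting and flipping the blocks of the gadgets' hidden units. The visible law is thus invariant under flipping any two coordinates of $S$. It follows that it equals $P_{S,\theta}$ for some $\theta$.

Choose $\omega_0=O(\log n)$ with $\theta_{\omega_0}^r\ge0.9$. Choose $M=\mathrm{poly}(n)$ so that Lemma~\ref{lem:blocks} holds with $\zeta=0.1$ for every $\omega\in[0,\omega_0]$. The parameter $\theta$ is a continuous function of $\omega$. It is $0$ at $\omega=0$ and at least $0.7$ at $\omega=\omega_0$, so it takes the value $1/2$.
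\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For part 1, the visible laws of RBMs are dense among all distributions on $\{\pm1\}^n$ \citep{LB}. By Lemma~\ref{lem:blocks}, so are the visible laws of machines with $\sw(J)\le s$. A learner with error $10^{-6}$ has expected total variation error at most $10^{-3}$. For a fixed number of samples this error is continuous in the target, so the same bound holds for every distribution on the cube. Learning an arbitrary distribution on $2^n$ points to this accuracy needs $\Omega(2^n)$ samples, by Assouad's method \citep{DL}.

For parts 2 and 3, we first observe that a learner with error $\eps\le10^{-5}\theta^2$ distinguishes $P_{S,\theta}$ from the uniform distribution $U$, provided that $P_{S,\theta}$ is in its class. The distribution $U$ is in the class, with $J=0$. By Pinsker's and Markov's inequalities, the output $Q$ is within total variation distance $\theta/8$ of the target with probability at least $0.999$. We have $\TV(P_{S,\theta},U)=\theta/2$, and
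\[
\TV(Q,U)=\E_{x\sim U}\max\big(0,\,1-2^nQ(x)\big)
\]
can be estimated to within $\theta/10$, with probability $0.999$, from $O(\theta^{-2})$ evaluations. Comparing the estimate with $\theta/4$ gives the test.

Part 2 now follows from Lemma~\ref{lem:exact} and Assumption~\ref{ass:parity}, with $\theta=1/2$ and $|S|$ the largest even integer not exceeding $\sqrt n$.

For part 3, fix $\omega\in(0,s/16]$ with $\theta_\omega\le1/2$. The parity chain has maximum degree at most $8$, so its spectral width is at most $16\omega\le s$. Let $r$ be the largest integer with $\eps\le10^{-5}\theta_\omega^{2r}$. For $\eps_0$ small enough, $r\ge1$ and $r=\Theta(\log(1/\eps))=O(\log n)$. Replacing each sample by a uniform one with probability $1-2\theta_\omega^r$ turns $P_{S,1/2}$ into $P_{S,\theta_\omega^r}$ and leaves $U$ unchanged. So a learner with running time $t$ solves the problem in Assumption~\ref{ass:parity}, with $k=2r+2$, in time $t\cdot\mathrm{poly}(n,1/\eps)$. Since $1/\eps\le n$, this forces $t\ge n^{\Omega(r)-O(1)}$, which is $n^{\Omega(\log(1/\eps))}$ when $\eps_0$ is small enough.
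\end{proof}

\end{document}
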